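# A LARGE DEVIATIONS PRINCIPLE FOR THE MISSING MODES OF THE GAUSSIAN KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Consider an i.i.d. real sample whose density is continuous, and positive on the closure of an interval $J$. We compute, at speed $n$, the probability that the Gaussian kernel estimator has at most $k$ local maxima in $J$. The bandwidth is any $h_n\to0$ for which $\kappa=\lim (2\ln n)^{3/2}/(3\pi nh_n)$ exists in $[0,+\infty]$. The rate is a shape-constrained relative entropy, penalized by $\kappa$ times the length of the support in $J$.

*Key words and phrases:* local mode, kernel estimator, large deviations principle, total positivity, critical bandwidth.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with common continuous density $f$. For a kernel $K$ and $h>0$, put $K_h=h^{-1}K(\cdot/h)$ and

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_n=f_{n,h_n}.$$

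When $f$ has a unique maximizer $\theta$, Parzen [12] estimates it by a maximizer $\theta_n$ of $f_n$. Under mild conditions on $f$ and $K$, and for $nh_n/\ln(1/h_n)\to\infty$, Mokkadem, Pelletier and Worms [11] proved that

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}<0 .\tag{1}$$

They pointed out that this speed exceeds the speed $nh_n^3$ suggested by the central limit theorem. Moderate deviations are studied in [10].

The event in (1) can occur in two ways: the peak of $f_n$ near $\theta$ is outgrown by another one, or there is no peak near $\theta$ at all. We ask how unlikely the second is. In other words, we study the distance $d_n$ from $\theta$ to the nearest *local* maximum of $f_n$. The typical number of local maxima, and Silverman's critical bandwidth [15], have been investigated in [9], [8] and [5]. We know of no large deviations result for their absence.

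For the Gaussian kernel, and $f$ positive on $[\theta-\varepsilon,\theta+\varepsilon]$, we show that

$$\lim_{n\to\infty}\frac1n\ln\mathbf P\{d_n\ge\varepsilon\}=-c_\kappa(\varepsilon)<0\quad\text{whenever}\quad h_n\to0,\quad\frac{(2\ln n)^{3/2}}{3\pi nh_n}\to\kappa\in[0,+\infty].\tag{2}$$

The bandwidth has thus left the speed, but it produces a transition in the rate. If $\kappa=0$, the sample flattens the peak, and $c_0$ is given by an isotonic regression. If $\kappa=+\infty$, the sample vacates the interval. In between, the rate solves a free boundary problem.

For $\kappa=0$ the upper bound is a consequence of Sanov's theorem. The difficulty lies in small bandwidths: the noise in $f_n'$ has order $(nh_n^3)^{-1/2}$, and all the spurious modes it creates must be removed. Heuristically, when $h_n=n^{-1+o(1)}$, the frequency $\omega/h_n$ of the sample has to be reduced by a factor $ne^{-\omega^2/2}$. The cost per unit length is then

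$$\frac1{2\pi h_n}\int_{\mathbf R}\Big(\ln n-\frac{\omega^2}2\Big)_+d\omega=\frac{(2\ln n)^{3/2}}{3\pi h_n}.\tag{3}$$

The exponent $3/2$ is familiar from small deviations of smooth periodic Gaussian processes [1], and the persistence of Gaussian processes [4] is a related problem. A Gaussian approximation is of no use here, since the events have probability $e^{-cn}$. Our upper bound rests on total positivity [6], which Silverman [15] brought to the study of modes. Our lower bound moves well-distributed points to an exact quadrature, an idea used for spherical designs in [2], and measures the volume of the corrections that succeed.

## 2. Assumptions and main result

Let $J=\,]a,b[$ with $-\infty\le a<b\le+\infty$, and let $k\ge0$ be an integer.

**(A1)** *The density:* $f$ is continuous on $\mathbf R$ and positive on the closure $\bar J$ of $J$.

**(A2)** *The kernel:* $K(x)=(2\pi)^{-1/2}e^{-x^2/2}$. Its distribution function is denoted by $\Phi$.

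**(A3)** *The bandwidth:* $h_n\to0$, and $(2\ln n)^{3/2}/(3\pi nh_n)\to\kappa\in[0,+\infty]$.

*Remarks.* 1. No moment or derivative of $f$ is required, and $nh_n$ may tend to zero.

2. Every value of $\kappa$ is compatible with the bandwidth condition of [11].

Let $M_n(J)$ be the number of local maxima of $f_n$ in $J$, and $\mu_n$ the empirical measure. Probability measures carry the Prokhorov metric, with balls $B(\mu,\rho)$, and are identified with their densities when these exist. We write $H(\mu)$ for the relative entropy of $\mu$ with respect to $f$, and $|\cdot|$ for Lebesgue measure.

Let $\mathcal G_k$ be the set of probability densities $g$ for which there are points

$$a=t_0\le s_0\le t_1\le\dots\le t_k\le s_k\le t_{k+1}=b$$

such that $g$ is nonincreasing on each $]t_i,s_i[$ and nondecreasing on each $]s_i,t_{i+1}[$. Note that $M_n(J)\le k$ implies $f_n\in\mathcal G_k$. With the convention $0\cdot\infty=0$, set

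$$I(\mu)=\begin{cases}H(\mu)+\kappa\,|J\cap\{g>0\}|&\text{if }\mu\text{ has a density }g\in\mathcal G_k,\\+\infty&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under* (A1)–(A3), *the function $I$ has compact level sets. For every closed set $F$ and every open set $O$ of probability measures,*

$$\limsup_{n\to\infty}\frac1n\ln\mathbf P\{M_n(J)\le k,\ \mu_n\in F\}\le-\inf_FI,$$

$$\liminf_{n\to\infty}\frac1n\ln\mathbf P\{M_n(J)\le k,\ \mu_n\in O\}\ge-\inf_OI .$$

*In particular, $n^{-1}\ln\mathbf P\{M_n(J)\le k\}\to-\inf I$.*

If $\inf I<\infty$, it follows that, given $M_n(J)\le k$, the measure $\mu_n$ concentrates on the minimizers of $I$.

To make (2) explicit, let $J$ be bounded and $a\le u\le v\le b$. Define $f_{u,v}$ to be $f$ outside $J$ and $0$ on $[u,v]$. On $]a,u[$ and $]v,b[$, let $\ln f_{u,v}$ be the $L^2(dx)$ projection of $\ln f$ on the nonincreasing and on the nondecreasing functions, respectively.

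**Corollary 1.** *Assume* (A1)–(A3) *with $J=\,]\theta-\varepsilon,\theta+\varepsilon[$, and $f(x)<f(\theta)$ for $x\ne\theta$. Then* (2) *holds with*

$$c_\kappa(\varepsilon)=\inf_{a\le u\le v\le b}\Big\{\kappa\,[2\varepsilon-(v-u)]-\ln\int f_{u,v}\Big\}.\tag{4}$$

*In particular, $c_\infty(\varepsilon)=-\ln(1-\int_Jf)$. As $\varepsilon\to0$,*

$$c_\kappa(\varepsilon)\sim2\varepsilon\min\{\kappa,f(\theta)\}\quad(\kappa>0),\qquad c_0(\varepsilon)\sim\frac9{640}\,\frac{f''(\theta)^2}{f(\theta)}\,\varepsilon^5,\tag{5}$$

*where the last relation requires that $f''(\theta)$ exist and be negative.*

This settles which of the two mechanisms is responsible for (1). Suppose in addition that $f$ is uniformly continuous and $nh_n/\ln(1/h_n)\to\infty$. Add to $f$ a thin tent of height $2f(\theta)$ just outside $\bar J$, and normalize. The new density has arbitrarily small entropy, and under it $\theta_n\notin\bar J$ with probability tending to one, by uniform consistency [14]. A change of measure gives $\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}=e^{-o(n)}$. So, even when $\theta_n$ misses $\theta$ by $\varepsilon$, a local maximum survives in $J$, except with conditional probability $e^{-nc_\kappa(\varepsilon)+o(n)}$.

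By [15], $\{M_n(\mathbf R)\le k\}$ is the event that the $k$-critical bandwidth is at most $h_n$. Theorem 1 therefore describes the lower tail of that statistic.

**Corollary 2.** *Assume* (A1)–(A3) *with $J=\mathbf R$, $0<\kappa<\infty$, and $f$ nondecreasing then nonincreasing. Let $Q(t)=\sup_x\int_x^{x+t}f$. For every $k\ge1$,*

$$\lim_{n\to\infty}\frac1n\ln\mathbf P\{M_n(\mathbf R)\le k\}=\sup_{t>0}\{\ln Q(t)-\kappa t\}.$$

We do not treat other kernels, nor the subexponential order of the probability when $\inf I=0$.

## 3. Considerations on the functions $I$ and $c_\kappa$

**Lemma 1.** *If $g_m\in\mathcal G_k$ converges weakly to a law with density $g$, then $g\in\mathcal G_k$, and a subsequence converges to $g$ almost everywhere on $J$.*

Indeed, along a subsequence the points $t_i,s_i$ of $g_m$ converge in $[-\infty,+\infty]$. On every compact interval lying strictly between two consecutive limits, the distribution functions are eventually all concave or all convex, and they converge pointwise. Their limit has the same shape, and their derivatives converge almost everywhere.

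Since $H$ has compact level sets, Lemma 1 and Fatou's lemma show that $I$ has too.

Call a probability density $\gamma$ a *block* if it vanishes outside a compact interval $[u,v]$ and is positive, continuous and piecewise linear on it, with positive slopes to the left of a *peak* $t\in\,]u,v[$ and negative slopes to its right. Call a density $g=\sum_{j\ge0}\lambda_j\gamma_j$ (a finite mixture) *simple* if $H(g)<\infty$ and:

- $\gamma_1,\gamma_2,\dots$ are blocks with positive weights, on disjoint intervals where $f>0$;
- at most $k$ of their peaks lie in $\bar J$;
- either $\lambda_0=0$, or $\gamma_0$ is supported at a positive distance from $J$ and from the blocks.

Let $\ell(g)$ be the total length of the blocks.

**Lemma 2.** *If $I(\mu)<\infty$, there are simple densities $g_m\to\mu$ with $\limsup\,[H(g_m)+\kappa\ell(g_m)]\le I(\mu)$.*

To see this, let $g$ be the density of $\mu$. On $J$, replace $g$ by $\min(g,M)\mathbf 1_{\{g\ge1/M\}}$. Any $0\le\tilde g\le g$ satisfies $|\tilde g\ln(\tilde g/f)|\le|g\ln(g/f)|+f$, so the entropy converges as $M\to\infty$.

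The points $s_i$ cut the new function on $J$ into at most $k$ unimodal pieces and two monotone end pieces. Each nonzero piece takes values in $[1/M,M]$ on a bounded interval and vanishes elsewhere. Approximate it almost everywhere and boundedly by multiples of blocks supported inside that interval. The exception is that an end piece is extended beyond the endpoint of $J$ by less than $\eta$, with its peak placed outside $\bar J$. Remove the original mass outside $J$ that lies within $2\eta$ of $J$, and normalize. Dominated convergence, as $\eta\to0$ and then $M\to\infty$, gives Lemma 2. When $\kappa=\infty$, there are no blocks.

We now deduce the corollaries from Theorem 1.

*Corollary 1.* We use standard properties of monotone projections [13]. The residual has a nonpositive integral against every function of the cone and is orthogonal to every function of the projection. Moreover, the projection is a contraction for the supremum norm.

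Every $g\in\mathcal G_0$ is positive and nonincreasing on some $]a,u[$, zero on $]u,v[$, and positive and nondecreasing on $]v,b[$. Hence

$$H(g)\ge\int g\ln(g/f_{u,v})\ge-\ln\int f_{u,v},$$

with equality when $g$ is proportional to $f_{u,v}$. This proves (4). The infimum of $I$ is attained and $f\notin\mathcal G_0$, so $c_\kappa(\varepsilon)>0$. The first relation in (5) follows from the uniform expansion $\int f_{u,v}=1-f(\theta)(v-u)+o(\varepsilon)$.

If $\kappa=0$, the same argument allows us to take $u=v=\theta+\sigma\varepsilon$ with $|\sigma|\le1$. With $\Delta=\ln(f/f_{u,u})$, orthogonality and Taylor's formula give, uniformly in $\sigma$,

$$1-\int f_{u,u}=\int_Jf_{u,u}\,(e^\Delta-1-\Delta)=\frac{f''(\theta)^2}{8f(\theta)}\,\varepsilon^5\,[e(\sigma)+o(1)].$$

Here $e(\sigma)$ is the squared $L^2[-1,1]$ distance from $-x^2$ to the functions that are nonincreasing before $\sigma$ and nondecreasing after it. For $|\sigma|\le1/2$ both projections are constant, and $e(\sigma)=\frac25-\frac29(1+\sigma^2-\sigma^4)\ge\frac{49}{360}$. For $|\sigma|\ge1/2$ we have $e(\sigma)\ge\int_{-1/2}^1(x^2-\frac14)^2dx=\frac9{80}$, with equality at $\sigma=\pm1$. This proves (5).

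*Corollary 2.* By Jensen's inequality and the unimodality of $f$,

$$H(g)\ge-\ln\int_{\{g>0\}}f\ge-\ln Q(|\{g>0\}|).$$

Equality holds for the normalized restriction of $f$ to an interval attaining $Q(t)$, and this restriction belongs to $\mathcal G_k$.

## 4. Proof of the results

From now on $L=\ln n$, and $C$ denotes constants that do not depend on $n$. The penalty in $I$ comes from the next two lemmas, established in Sections 4.1 and 4.2.

**Lemma 3.** *Let $0<\kappa'<\infty$ and $h=(2L)^{3/2}/(3\pi\kappa'n)$. Let $U$ be a finite union of compact intervals, $C_0>0$, and $\mu$ a law with density $g$ and $H(\mu)<\infty$. Set*

$$\mathcal E_n(\rho)=\Big\{\int_U|f_{n,h}'|\le C_0,\ \mu_n\in B(\mu,\rho)\Big\}.$$

*Then*

$$\lim_{\rho\to0}\limsup_{n\to\infty}\frac1n\ln\mathbf P(\mathcal E_n(\rho))\le-H(\mu)-\kappa'|U\cap\{g>0\}|.$$

**Lemma 4.** *If $g$ is simple and $\rho>0$, then*

$$\liminf_{n\to\infty}\frac1n\ln\mathbf P\{M_n(J)\le k,\ \mu_n\in B(g,\rho)\}\ge-H(g)-\kappa\ell(g).$$

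We first derive Theorem 1. Its lower bound follows from Lemmas 2 and 4.

The laws of $\mu_n$ are exponentially tight and satisfy Sanov's large deviations principle with rate $H$ [3, Section 6.2]. By the usual covering argument, the upper bound reduces to

$$\lim_{\rho\to0}\limsup_{n\to\infty}\frac1n\ln\mathbf P\{M_n(J)\le k,\ \mu_n\in B(\mu,\rho)\}\le-I(\mu)\quad\text{for all }\mu.\tag{6}$$

If $H(\mu)=\infty$, this is Sanov's bound. Otherwise $\mu$ has a density $g$. The distance between $f_n$ and $\mu_n$ tends to zero uniformly in the sample. So if $g\notin\mathcal G_k$, Lemma 1 shows that the event in (6) is empty for small $\rho$ and large $n$. If $g\in\mathcal G_k$ and $\kappa=0$, Sanov's bound again suffices.

There remains the case $g\in\mathcal G_k$, $\kappa>0$. Fix $0<\kappa'<\kappa$ and let $h$ be as in Lemma 3. For large $n$ we have $h>h_n$, so

$$f_{n,h}=K_{h'}*f_n,\qquad h'=(h^2-h_n^2)^{1/2}.$$

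Take a compact interval $J_0\subset J$, and $\eta>0$ such that its closed $2\eta$-neighbourhood lies in $J$. Cut $J_0$ into finitely many intervals of length at most $\eta$. Let $U$ be the union of those at distance more than $2\eta$ from all local maxima of $f_n$. This set takes finitely many values, and $|J_0\setminus U|\le6k\eta$ when $M_n(J)\le k$.

Let $T$ be one of the retained intervals and $T^\eta$ its $\eta$-neighbourhood. On $T^{2\eta}$ the function $f_n$ is nonincreasing then nondecreasing. Since it has integral at most one, $f_n\le1/\eta$ on $T^\eta$, and $f_n\mathbf 1_{T^\eta}$ has total variation at most $4/\eta$. Consequently,

$$\int_T|f_{n,h}'|\le\frac4\eta+\eta\sup_{|z|\ge\eta}|K_{h'}'(z)|=\frac4\eta+o(1).$$

Applying Lemma 3 to each possible $U$, we bound the left side of (6) by $-H(\mu)-\kappa'(|J_0\cap\{g>0\}|-6k\eta)$. Letting $\eta\to0$, $J_0\uparrow J$ and $\kappa'\uparrow\kappa$ proves (6), and Theorem 1.

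### 4.1. Proof of Lemma 3

We shall show that about $n/L$ of the observations are confined to a set of very small volume. The first tool is a change of variables.

**Lemma 5.** *Let $\delta>0$ and let $y_1<\dots<y_D$ belong to $\delta\mathbf Z$. The map $\Psi(x)=(\sum_j\Phi(y_i-x_j))_{i\le D}$ is injective on $\{x_1<\dots<x_D\}$, and there*

$$|\det\Psi'(x)|=\det[K(y_i-x_j)]\ge\prod_jK(y_j-x_j)\prod_{i<j}\big(1-e^{-\delta(x_j-x_i)}\big).$$

Set

$$q=\lceil\sqrt{2L}/\pi\rceil,\qquad w=\lceil L^{1/8}\rceil,\qquad p=wq.$$

A *window* is an interval $[jwh,(j+1)wh[$, $j\in\mathbf Z$, contained in $U$. Cut each window into $p^2$ equal *cells*. A window is *good* if at least $2p$ of its cells contain an observation.

Let $\Lambda=|U\cap\{g>0\}|$. If $\Lambda=0$, Lemma 3 is Sanov's bound, so we fix $0<\eta<\Lambda$.

**Lemma 6.** *For small $\rho$, the probability that $\mathcal E_n(\rho)$ occurs and the good windows have total length less than $\Lambda-\eta$ is $o(e^{-cn})$ for every $c>0$.*

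Fix a family of $\lfloor(\Lambda-\eta)/(wh)\rfloor$ windows; there are $e^{o(n)}$ such families. By Lemma 6, it suffices to bound the probability that $\mathcal E_n(\rho)$ occurs and all these windows are good. Let $hy_1<\dots<hy_D$ be the points of $(h/q)\mathbf Z$ that they contain, $p$ in each window. Then

$$D\sim(\Lambda-\eta)q/h=O(n/L),\qquad\tfrac23DL\sim\kappa'(\Lambda-\eta)n.\tag{7}$$

*The Jacobian.* In each window, select an observation from the 2nd, 4th, …, $2p$-th occupied cell. Write the selected points as $hx_1<\dots<hx_D$. Then $x$ belongs to the set $\mathcal X$ of vectors such that $hx_j$ and $hy_j$ lie in the same window and $x_{j+1}-x_j\ge1/(pq)$ for all $j$.

On $\mathcal X$ we have $|x_j-y_j|\le w$, and hence $x_{j+s}-x_j\ge(s-2p)/q$. We use the separation $1/(pq)$ for $s\le2p$ and this last inequality for $s>2p$. Since

$$-\sum_{s\ge1}\ln\big(1-e^{-s/q^2}\big)\le-q^2\int_0^\infty\ln(1-e^{-t})\,dt=\frac{\pi^2q^2}6,$$

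Lemma 5 with $\delta=1/q$ gives

$$\inf_{\mathcal X}|\det\Psi'|\ge\exp\Big(-D\Big[Cw^2+Cp\ln L+\frac{\pi^2q^2}6\Big]\Big)=e^{-DL(1/3+o(1))}.\tag{8}$$

*The target.* Let $S(y)=\sum_{l\le n}\Phi(y-X_l/h)$. Then $S'(y)=nhf_{n,h}(hy)$, and $S$ and $S'$ take values in $[0,n]$. Consider the slopes $\sigma_i=(S(y_{i+1})-S(y_i))/(y_{i+1}-y_i)$ and the linear coordinates

$$S(y_1),\ \sigma_1,\ \sigma_2-\sigma_1,\ \dots,\ \sigma_{D-1}-\sigma_{D-2}$$

of the vector $(S(y_i))_{i\le D}$. Volume in the original coordinates equals volume in the new ones multiplied by $\prod(y_{i+1}-y_i)$. This product is at most one for large $n$, because the mean gap is $O(1/q)$.

All the new coordinates are bounded by $n$ in absolute value. For all but $O(1)$ indices we have $[hy_i,hy_{i+2}]\subset U$. On $\mathcal E_n(\rho)$, the sum of $|\sigma_{i+1}-\sigma_i|$ over these indices is at most $2C_0nh$. An $\ell^1$ ball of radius $R$ in dimension $D'$ has volume $(2R)^{D'}/D'!$. Therefore $(S(y_i))_{i\le D}$ lies in a deterministic set $\mathcal A$ with

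$$\operatorname{vol}\mathcal A\le n^C(Cnh/D)^{D-O(1)}=e^{-DL(1+o(1))},\tag{9}$$

where we used $nh/D=n^{-1+o(1)}$.

*Conclusion.* There are at most $n^D$ choices for the ordered indices of the selected points. Fix one, and condition on the other $n-D$ observations. Then $(S(y_i))_{i\le D}$ is $\Psi(x)$ plus a fixed vector. By injectivity, the conditional probability that $x\in\mathcal X$ and $(S(y_i))_{i\le D}\in\mathcal A$ is at most

$$\big(h\sup_Uf\big)^D\operatorname{vol}\mathcal A\,\big/\inf_{\mathcal X}|\det\Psi'|.$$

Now $(nh\sup_Uf)^D=e^{O(D\ln L)}=e^{o(n)}$. Also, since $D=o(n)$, on $\mathcal E_n(\rho)$ the empirical measure of the other observations lies in $B(\mu,2\rho)$ for large $n$. Sanov's theorem and (7)–(9) yield

$$\limsup_{n\to\infty}\frac1n\ln\mathbf P(\mathcal E_n(\rho))\le-\inf_{\overline{B(\mu,2\rho)}}H-\kappa'(\Lambda-\eta).$$

Letting $\rho\to0$ and then $\eta\to0$ gives Lemma 3.

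#### 4.1.1. Proof of Lemma 5

After a translation, $y_i=\delta m_i$ with integers $0=m_1<\dots<m_D$. Put $z_j=e^{\delta x_j}$, so that

$$K(y_i-x_j)=(2\pi)^{-1/2}e^{-y_i^2/2}e^{-x_j^2/2}z_j^{m_i}.$$

The quotient $\det[z_j^{m_i}]/\prod_{i<j}(z_j-z_i)$ is a Schur polynomial. Its coefficients are nonnegative, and that of $\prod_jz_j^{m_j-j+1}$ is one [7, Chapter I]. Thus

$$\det[z_j^{m_i}]\ge\prod_jz_j^{m_j}\prod_{i<j}(1-z_i/z_j),$$

which is the stated inequality.

For increasing vectors $x\ne x'$, we have

$$\Psi_i(x)-\Psi_i(x')=\int K(y_i-t)\chi(t)\,dt,\qquad\chi=\sum_j\big(\mathbf 1_{[x_j,\infty[}-\mathbf 1_{[x_j',\infty[}\big).$$

Each nonzero summand is plus or minus the indicator of an interval. Intervals with opposite signs are disjoint and ordered as their indices. So the support of $\chi$ is covered by intervals $T_1<\dots<T_m$, $m\le D$, on each of which $\chi$ keeps one sign and is not almost everywhere zero. By multilinearity and the positivity just proved, the matrix $[\int_{T_j}K(y_i-t)|\chi(t)|\,dt]_{i,j\le m}$ has a positive determinant. No signed sum of its columns vanishes, and hence $\Psi(x)\ne\Psi(x')$.

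#### 4.1.2. Proof of Lemma 6

Choose $\eta'>0$ such that $W\subset U$ and $\int_Wg\le3\eta'$ imply $|W\cap\{g>0\}|\le\eta/2$.

Nonnegative functions on $U$ with integral at most one and variation at most $C_0$ form a relatively compact subset of $L^1(U)$. On this set weak convergence implies $L^1$ convergence. So, for small $\rho$ and large $n$, we have $\int_U|f_{n,h}-g|\le\eta'$ on $\mathcal E_n(\rho)$.

Let $W$ be the union of the windows that are not good. Let $Z$ consist of their occupied cells and of the $h\sqrt w$-neighbourhoods of the endpoints of all windows. An observation outside $Z$ is at distance at least $h\sqrt w$ from $W$. Therefore

$$\int_Wf_{n,h}\le\mu_n(Z)+2\Phi(-\sqrt w).$$

We have $|Z|\le\beta_n:=C(1/p+1/\sqrt w)\to0$. The total number of cells is $O(wq^2/h)=O(nL^{-3/8})$, so $Z$ ranges over $e^{o(n)}$ sets. Since $f$ is locally bounded,

$$\mathbf P\{\mu_n(Z)>\eta'\}\le e^{o(n)}2^n(C\beta_n)^{\eta'n}.$$

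Outside this event, $\mathcal E_n(\rho)$ implies $\int_Wg\le3\eta'$ for large $n$. The windows cover $U$ up to a set of measure $o(1)$, and Lemma 6 follows.

### 4.2. Proof of Lemma 4

Here $h=h_n$. If $\kappa=\infty$, only densities without blocks need to be considered. Whenever there is a block, we may thus assume

$$nh\ge L^{3/2}/C.\tag{10}$$

Put $r=\sqrt L/n$. Let $\gamma$ be a block on $[u,v]$, with peak $t$ and length $\ell=v-u$. For a sample in $[u,v[$ with empirical measure $\nu$, let $E$ be the $\ell$-periodic function equal to $\nu([u,x])-\int_u^x\gamma$ on $[u,v[$. We call the sample *regular* if

$$\|E\|_\infty\le10r,\qquad\|K_h''*E\|_\infty+h\|K_h'''*E\|_\infty\le2/\sqrt L.\tag{11}$$

**Lemma 7.** *Under* (10), *there are $A,s>0$, depending only on $\gamma$, with the following property. For large $n$ and every regular sample, $\varphi=K_h*\nu$ satisfies*

$$\varphi'\ge s\ \text{ on }[u-h,t-Ah],\qquad\varphi''\le-s\ \text{ on }[t-Ah,t+Ah],\qquad\varphi'\le-s\ \text{ on }[t+Ah,v+h].$$

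**Lemma 8.** *Let $\kappa<\infty$ and $m/n\to\lambda\in\,]0,1]$. An i.i.d. sample of size $m$ from $\gamma$ is regular with probability at least $e^{-\kappa\ell n-o(n)}$.*

Let $g=\sum\lambda_j\gamma_j$ be simple. Choose integers $n_j=\lambda_jn+O(1)$ with sum $n$, taking $n_0=0$ if $\lambda_0=0$. Under sampling from $g$, the components receive exactly these numbers of points with probability at least $n^{-C}$. Given this, they carry independent i.i.d. samples.

Require also that the sample of each block be regular. If $\lambda_0>0$, require that the empirical measure of the sample from $\gamma_0$, and its empirical mean of $\ln(g/f)$, be within $o(1)$ of their limits. By Lemma 8 and the law of large numbers, the resulting event has probability at least $e^{-\kappa\ell(g)n-o(n)}$ under $g$.

Uniformly on this event, $\mu_n\to g$ and $\int\ln(g/f)\,d\mu_n\to H(g)$. Here we use the first bound in (11) and the continuity of $\ln(g/f)$ on each block. Its probability under $f$ is therefore at least $e^{-n[H(g)+\kappa\ell(g)]-o(n)}$.

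It remains to count the local maxima. Within distance $h$ of a block, the other components contribute $o(1)$ to $f_n'$ and $f_n''$. By Lemma 7, $f_n$ has at most one critical point there, located within $Ah$ of the peak. Any other point of $J$ is at distance more than $h$ from all observations, so $f_n''>0$ at that point. Hence $M_n(J)\le k$ for large $n$, which proves Lemma 4.

#### 4.2.1. Proof of Lemma 7

The measure $dE$ is the periodic extension of $\nu-\gamma$. Thus

$$\varphi=K_h*\gamma+K_h'*E-\varphi_--\varphi_+,$$

where $\varphi_-$ and $\varphi_+$ are the convolutions of $K_h$ with the restrictions of $dE$ to $]-\infty,u[$ and $[v,+\infty[$. At a fixed distance from these half-lines, the corresponding first and second derivatives are $o(1)$.

Let $x\in[u-h,t-Ah]$ and $\tau=(x-u)/h\ge-1$. The jump of $\gamma$ at $u$ gives

$$(K_h*\gamma)'(x)=\gamma(u)\frac{K(\tau)}h+\int_u^vK_h(x-y)\gamma'(y)\,dy+o(1).$$

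The integral is at least $\Phi(-1)\inf|\gamma'|-\Phi(-A)\sup|\gamma'|-o(1)$. For a large fixed $A$, this exceeds some $2s>0$. Integration by parts gives

$$|\varphi_-'(x)|\le\frac{\|E\|_\infty}{h^2}\Big(|K'(\tau)|+\int_\tau^\infty|K''|\Big)\le\frac{Cr(1+|\tau|)}h\cdot\frac{K(\tau)}h.$$

If $\tau\le3\sqrt L$, the first factor on the right is $O(L/(nh))=o(1)$ by (10), and the jump term absorbs $\varphi_-'$. If $\tau>3\sqrt L$, the whole expression is $o(1)$. Since $K_h''*E=o(1)$, we obtain $\varphi'\ge s$. The right side of the block is symmetric.

On $[t-Ah,t+Ah]$, the downward jump of $\gamma'$ at $t$ gives $(K_h*\gamma)''\le-1/(Ch)$. As $K_h'''*E=o(1/h)$, the bound on $\varphi''$ follows.

#### 4.2.2. Proof of Lemma 8

Take $u=0$, extend $\gamma$ periodically, and put $G(x)=\int_0^x\gamma$.

*A sample with small discrepancy.* Let $Y_1,\dots,Y_m$ be independent and uniform on $[0,1[$. Let $\alpha$ be the $1$-periodic extension of their empirical distribution function minus the identity. Then

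$$\mathbf P\{\|\alpha\|_\infty\le r\}=e^{-o(n)}.\tag{12}$$

Indeed, put $m_0=\lfloor mr/2\rfloor\to\infty$, and cut $[0,1[$ into intervals of lengths $m_i/m$, with integers $m_i\in[m_0,2m_0]$. If the $i$-th interval receives exactly $m_i$ points for every $i$, then $\|\alpha\|_\infty\le r$. By Stirling's formula, this has probability at least $(e\sqrt{2m_0})^{-m/m_0}$.

*The corrections.* Put $N=\lceil\ell\sqrt L/h\rceil$. By (10), $N=O(n/L)$ and $Nr\to0$. Let $\mathcal T$ be the space of real $\ell$-periodic trigonometric polynomials of degree at most $2N$, of dimension $D=4N+1$, and set

$$\mathcal B=\{\xi\in\mathcal T:\|\xi\|_\infty\le4r\}.$$

Bernstein's inequality gives $\|\xi'\|_\infty=o(1)$ and $\|\xi''\|_\infty=o(N)$ uniformly on $\mathcal B$.

For $\xi\in\mathcal B$, take the preimage of $\{Y_1,\dots,Y_m\}+\mathbf Z$ under the increasing map $G+\xi$. Its points in $[0,\ell[$ form an i.i.d. sample from the density $\gamma+\xi'$. Up to an additive constant, the function $E$ of this sample is

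$$E_\xi=\xi+\alpha\circ(G+\xi).$$

Let $V$ be periodic convolution with the de la Vallée Poussin kernel $V_N$ [16]. It takes values in $\mathcal T$ and preserves the Fourier coefficients of order at most $N$. Over a period, $\|V_N\|_1\le3$ and $\|V_N\|_\infty+\|V_N'\|_1\le CN$. Define

$$R(\xi)=V[\alpha\circ(G+\xi)].$$

Suppose that $\|\alpha\|_\infty\le r$. Then $\|R(\xi)\|_\infty\le3r$. We claim that $R$ is $\frac12$-Lipschitz on $\mathcal B$ in the supremum norm, for large $n$. By mollification, we may assume $\alpha$ smooth. The derivative of $R$ at $\xi$ in a direction $\zeta\in\mathcal T$ is

$$x\mapsto\int_0^\ell\frac{V_N(x-y)\,\zeta(y)}{\gamma(y)+\xi'(y)}\;d[\alpha\circ(G+\xi)](y).$$

The periodic function $\gamma$ is bounded below and has bounded variation over a period. By the above bounds on $V_N$ and $\xi$, and Bernstein's inequality for $\zeta$, the fraction has variation at most $CN\|\zeta\|_\infty$ in $y$. Integration by parts on the circle bounds the derivative by $CNr\|\zeta\|_\infty$, which proves the claim.

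Let

$$\mathcal Z=\big\{z\in\mathcal T:\|z\|_\infty\le r,\ \|K_h''*z\|_\infty+h\|K_h'''*z\|_\infty\le1/\sqrt L\big\}.$$

For $z\in\mathcal Z$, the map $\xi\mapsto z-R(\xi)$ is a contraction of $\mathcal B$. Hence $\mathcal Z\subset(\mathrm{Id}+R)(\mathcal B)$. Since $\mathrm{Id}+R$ is $2$-Lipschitz,

$$\operatorname{vol}\{\xi\in\mathcal B:\xi+R(\xi)\in\mathcal Z\}\ge2^{-D}\operatorname{vol}\mathcal Z.\tag{13}$$

Every $\xi$ in this set gives a regular sample. First, $\|E_\xi\|_\infty\le5r$. Next,

$$E_\xi=z+(\mathrm{Id}-V)[\alpha\circ(G+\xi)]\quad\text{with }z\in\mathcal Z.$$

The last term is bounded by $4r$ and has no frequency of order at most $N$. Put $\omega_j=2\pi jh/\ell$, so that $\omega_N\ge2\pi\sqrt L$. This term contributes to the second expression in (11) at most

$$Crh^{-2}\sum_{j>N}\omega_j^3e^{-\omega_j^2/2}=o(1/n).$$

*The volume of $\mathcal Z$.* Let $(e_j)_{|j|\le2N}$ be the real trigonometric basis, orthonormal for $dx/\ell$, and measure volumes in these coordinates. Take $z=\sum z_je_j$, where the $z_j$ are independent centered Gaussian variables with standard deviations

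$$\varsigma_j=\frac r{L^3\sqrt N}\min\Big\{1,\frac{e^{\omega_j^2/2}}n\Big\}.$$

We have $|\omega_j|\le C\sqrt L$ and $r\le nh^2$. So the pointwise standard deviation of $z$ is at most $Cr/L^3$, and those of $K_h''*z$ and $hK_h'''*z$ are at most $CL^{-3/2}$.

By Bernstein's inequality, the supremum norm of an element of $\mathcal T$ is at most twice its maximum over $CN$ equally spaced points. A Gaussian union bound shows that the three supremum norms exceed these bounds on the standard deviations by a factor at most $C\sqrt L$, with probability tending to one. Hence $\mathbf P\{z\in\mathcal Z\}\ge1/2$ for large $n$. Bounding the Gaussian density by its maximum gives $\operatorname{vol}\mathcal Z\ge\frac12\prod_j\varsigma_j$.

On the other hand, $\mathcal B$ lies in a Euclidean ball of radius $4r$, so $\operatorname{vol}\mathcal B\le(Cr/\sqrt N)^D$. Comparing the sum below with the integral (3), we obtain

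$$\ln\frac{\operatorname{vol}\mathcal Z}{\operatorname{vol}\mathcal B}\ge-CD\ln L-\sum_{j\in\mathbf Z}\Big(L-\frac{\omega_j^2}2\Big)_+\ge-CD\ln L-L-\frac{\ell(2L)^{3/2}}{3\pi h}=-\kappa\ell n-o(n).\tag{14}$$

*Conclusion.* By (12)–(14) and Fubini's theorem, there is a deterministic $\xi\in\mathcal B$ for which a sample of size $m$ from $\gamma+\xi'$ is regular with probability at least $e^{-\kappa\ell n-o(n)}$. Since $\gamma/(\gamma+\xi')\to1$ uniformly, passing to a sample from $\gamma$ changes this probability by a factor $e^{o(n)}$. Lemma 8 is proved.
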